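# On Minimum Sum of Diameters Clustering with Few Singletons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Minimum Sum of Diameters (MSD) problem, the $n$ points of a metric space must be partitioned into at most $k$ clusters of least total diameter. Even on unweighted graphs, it is NP-hard to approximate MSD within any constant factor below 2. We show that on these graphs the hardness is due entirely to *singleton* clusters, which consist of one point. Without singletons, MSD on unweighted graphs can be solved exactly in polynomial time, with $k$ part of the input. If at most $s$ singletons are allowed, it can be solved in time $2^{O(s\log s)}n^{O(1)}$. In particular, ordinary MSD on unweighted graphs is fixed-parameter tractable in $k$, where the best previous running time was $n^{k+O(1)}$. For an arbitrary metric, we solve MSD without singletons in time $n^{O(\rho\log\rho)}$, where $\rho$ is the ratio of the longest to the shortest edge of a minimum spanning tree. Under the Exponential Time Hypothesis, both exponents are optimal up to polylogarithmic factors.

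## 1 Introduction

A clustering objective has to say how the sizes of the clusters are combined. If only the largest cluster is charged, natural groups of points may be cut apart at no cost. A standard remedy is to charge every cluster. Given a metric $(V,d)$ on $n$ points and an integer $k$, the Minimum Sum of Diameters (MSD) problem asks for a partition of $V$ into at most $k$ clusters that minimizes $\sum_C \operatorname{diam}(C)$, where $\operatorname{diam}(C)=\max_{x,y\in C}d(x,y)$. The Minimum Sum of Radii (MSR) problem charges radii instead. In the *unweighted* versions, $d$ is the shortest path metric of an unweighted graph.

Behsaz and Salavatipour [2] proved that unweighted MSR is solvable in polynomial time if clusters with a single point, called *singletons*, are forbidden. We ask what the same restriction does to MSD, and how the complexity grows as singletons are allowed back in. To our knowledge, these questions have not been considered.

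There are reasons to expect a different answer for diameters. Unweighted MSD is hard to approximate [5]. It has exponentially many maximal clusters, whereas MSR has at most $n^2$. Moreover, the algorithm of [2] relies on the optimal clusters forming a path or a cycle, and this fails for MSD. For example, attach a path of length two to each corner of a triangle. For $k=4$, the only optimum without singletons consists of the triangle and the three pendant edges, and these form a star.

### 1.1 Related Work

Doddi *et al.* [5] showed that unweighted MSD has no $(2-\epsilon)$-approximation unless P = NP. Grandoni, Gupta and Yadav [8] recently gave a randomized polynomial time approximation scheme for MSR, which yields a $(2+\epsilon)$-approximation for MSD.

The first exact polynomial time algorithm for MSD with arbitrary constant $k$ takes time $n^{O(k^2)}$ [2]. It studies an optimum with the fewest clusters and separates each two clusters by a pair of distant points. Banerjee *et al.* [1] improved the time to $n^{O(k)}$ by showing that a cluster has few larger clusters near it. They also excluded time $2^{o(k)}n^{O(1)}$ under the Exponential Time Hypothesis (ETH). Grandoni *et al.* [7] obtained time $n^{k+O(1)}$, and a randomized $(1+\epsilon)$-approximation in time $O(1/\epsilon)^k n^{O(1)}$. We know of no faster exact algorithm in terms of $n$ and $k$ for unweighted graphs, with or without singletons.

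For MSR, the path-or-cycle structure appeared earlier in the broadcast domination algorithm of Heggernes and Lokshtanov [9]. Gibson *et al.* [6] used recursive random partitions to solve MSR in time $n^{O(\log n\log\Delta)}$, where $\Delta$ is the ratio of the largest to the smallest distance.

### 1.2 Our Results

In asymptotic bounds, $\log x$ means $\max(1,\log_2x)$. All our algorithms are deterministic.

**Theorem 1** *The unweighted MSD problem with at most $s$ singletons can be solved exactly in time $2^{O(s\log s)}n^{O(1)}$, for arbitrary $k$.*

The case $s=0$ is a polynomial time algorithm. The case $s=k$ is the ordinary problem, which is therefore fixed-parameter tractable in $k$.

The result for $s=0$ does not depend on shortest paths. Let $b$ be the length of the longest edge of a minimum spanning tree of $(V,d)$, and let $\rho$ be $b$ divided by the smallest distance between distinct points.

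**Theorem 2** *In any metric, the MSD problem without singletons can be solved exactly in time $n^{O(\rho\log\rho)}$.*

This is polynomial for graphs with edge lengths between two positive constants. It is also polynomial for connected subsets of the integer grid, in any dimension and under any $L_p$ norm. Instead of forbidding singletons, one may charge a small fee for each cluster.

**Theorem 3** *In any metric and for any $0<\epsilon\le1$, a partition into at most $k$ clusters minimizing $\sum_C(\operatorname{diam}(C)+\epsilon b)$ can be found in time $n^{O(\epsilon^{-1}\log\epsilon^{-1})}$. Consequently, ordinary MSD can be solved in this time with additive error at most $\epsilon bk$.*

A simple reduction shows that the first two bounds are nearly optimal.

**Theorem 4** *Assuming ETH, the running time in Theorem 1 cannot be improved to $2^{o(s)}n^{O(1)}$, and that in Theorem 2 cannot be improved to $n^{o(\rho/\log\rho)}$.*

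The proofs start, as in [2], from an optimum in which no group of clusters can be merged. We define a graph on its clusters and show that balls in this graph grow only linearly. Campbell *et al.* [4] proved that graphs of linear growth have bounded treewidth. We prove a variant of this fact using the random partition of Călinescu, Karloff and Rabani [3]. It lets us cut the optimum recursively into regions, each described by a few balls and a connectivity test. With $s$ singletons, the recursion stops at regions of $O(s+1)$ clusters. The large clusters of such a region lie almost along a shortest path, and we can separate them without guessing all their diameters at once.

Section 2 contains the preliminaries. Theorems 2 and 3 are proved in Section 3, Theorem 1 in Section 4, and Theorem 4 in Section 5. Section 6 lists some open questions.

## 2 Preliminaries

Assume $n\ge2$ and $s\le k\le n$. Scale the metric so that $b=1$, and let $G$ be the graph joining points at distance at most 1. This graph is connected. In the unweighted problem we assume that the input graph is connected, so it equals $G$. For a disconnected input, a routine dynamic program distributes the budgets $k$ and $s$ among the components.

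The ball $B(u,r)$ is $\{x:d(u,x)\le r\}$. There are at most $n^2$ distinct balls. A set *splits* a cluster if it contains some but not all of its points. A *diametral pair* of $X$ is a pair of points of $X$ at distance $\operatorname{diam}(X)$. Our algorithms choose such pairs by a fixed rule. The union of a family $\mathcal A$ of clusters is denoted by $V(\mathcal A)$.

**Definition 1** Let $\rho\ge1$. A partition $\mathcal C$ of $V$ is *$(\rho,s)$-irreducible* if there are weights $w(C)\ge\operatorname{diam}(C)$, at most $s$ of them smaller than $1/\rho$, such that
$$\operatorname{diam}(V(\mathcal S))>w(\mathcal S):=\sum_{C\in\mathcal S}w(C)\qquad\text{for all }\mathcal S\subseteq\mathcal C\text{ with }|\mathcal S|\ge2.\tag{1}$$
It is *irreducible* if this holds for some $\rho$ and $s$.

Among the optimal solutions with at most $s$ singletons, one with the fewest clusters is called *canonical*. Merging clusters preserves feasibility, so a canonical optimum is $(\rho,s)$-irreducible with $w=\operatorname{diam}$.

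The first part of the next lemma is the projection argument of Grandoni *et al.* [7].

**Lemma 1** *Let $\mathcal S$ be a family of at least two clusters of an irreducible partition. Let $(u,v)$ be a diametral pair of $V(\mathcal S)$ and let $M=d(u,v)$. There is $r\in[0,M)$ such that $B(u,r)$ splits no cluster of $\mathcal S$. If all but one of the clusters of $\mathcal S$ have total diameter less than $L$, we can take $r\le L$ or $r\ge M-L$.*

**Proof.** The values of $d(u,\cdot)$ on a cluster $C$ span a closed interval of length at most $\operatorname{diam}(C)$. One of these intervals contains $M$, but by (1) they do not cover $[0,M]$. Any uncovered $r$ will do.

For the second part, suppose every $r\in[0,M]$ with $r\le L$ or $r\ge M-L$ is covered. Then $M>2L$, and the interval of the exceptional cluster must meet both $[0,L]$ and $[M-L,M]$. It therefore covers the rest of $[0,M]$, a contradiction. ■

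In particular, for distinct clusters $C$ and $C'$, some ball contains $C$ and misses $C'$. Applying Lemma 1 recursively also gives a *decision tree* for $\mathcal S$. This is a binary tree with $|\mathcal S|-1$ internal nodes, each testing membership in a ball, which determines the cluster of every point of $V(\mathcal S)$.

**Definition 2** A family $\mathcal F$ of subsets of $V$ *resolves* a nonempty family $\mathcal A$ of clusters if $V(\mathcal A)\in\mathcal F$ and either $|\mathcal A|=1$, or $\mathcal A$ can be partitioned into two nonempty families resolved by $\mathcal F$.

> **Algorithm 1** BestPartition$(\mathcal F,k,s)$
>
> **Input:** A family $\mathcal F$ containing $V$, and integers $k$ and $s$
>
> **Output:** A partition with at most $k$ clusters and at most $s$ singletons, or "infeasible"
>
> 1. For all nonempty $U\in\mathcal F$ in order of increasing size, all $1\le\kappa\le k$ and all $0\le\sigma\le s$, perform Steps 2 and 3.
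> 2. Set $\mathrm{Table}[U,\kappa,\sigma]$ to $\{U\}$ if $|U|\ge2$ or $\sigma\ge1$, and to "infeasible" otherwise.
> 3. For each partition of $U$ into nonempty $U_1,U_2\in\mathcal F$, and all $\kappa_1+\kappa_2=\kappa$ and $\sigma_1+\sigma_2=\sigma$, replace this entry by $\mathrm{Table}[U_1,\kappa_1,\sigma_1]\cup\mathrm{Table}[U_2,\kappa_2,\sigma_2]$ if that is feasible and cheaper.
> 4. Return $\mathrm{Table}[V,k,s]$.

Induction along Definition 2 gives the following.

**Proposition 1** *Algorithm 1 runs in time $|\mathcal F|^{O(1)}n^{O(1)}$. If $\mathcal F$ resolves an optimal partition, it returns an optimal partition.*

Our task is thus to construct a small family that resolves a canonical optimum.

## 3 MSD without Singletons

Fix a $(\rho,s)$-irreducible partition $\mathcal C$. We keep $s$ general for use in Section 4.

### 3.1 The Cluster Graphs

Let $H$ be the graph on $\mathcal C$ in which two clusters are adjacent if an edge of $G$ joins them. For each edge $e$ of $H$, name its ends $C$ and $C'$ so that $\operatorname{diam}(C')\le\operatorname{diam}(C)$, and call $C'$ the *small end*. Fix an edge $x_ey_e$ of $G$ with $x_e\in C$ and $y_e\in C'$. Define the *zone* $Z_e$ and the set $Y_e$ by
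$$Z_e=B(y_e,\operatorname{diam}(C')+1),\qquad Y_e=C\cup Z_e .$$
The triangle inequality gives three properties.

- **(Z1)** $Z_e$ contains $C'$ and all neighbors of $C'$ in $G$.
- **(Z2)** $\operatorname{diam}(Y_e)\le\operatorname{diam}(C)+\operatorname{diam}(C')+2$.
- **(Z3)** If $\{P,Q\}=\{C,C'\}$, every point of $Y_e\setminus Q$ is within $\operatorname{diam}(P)+2$ of the point of $\{x_e,y_e\}$ that lies in $Q$.

Let $K$ be the graph on $\mathcal C$ in which two clusters are adjacent if they meet a common zone. Then $H\subseteq K$, and both graphs are connected. Let $N_r(O)$ be the family of clusters at distance at most $r$ from $O$ in $K$.

**Lemma 2** *For every cluster $O$ and integer $r\ge1$, we have $|N_r(O)|\le s+20\rho r$.*

**Proof.** Let $\mathcal A=N_r(O)$. We may assume $|\mathcal A|\ge2$. Let $(p,q)$ be a diametral pair of $V(\mathcal A)$.

A *piece* is either a cluster of $\mathcal A$, which is *supported* by itself, or a set $Y_e$ with both ends of $e$ in $\mathcal A$, which is supported by these ends. A *chain* is a sequence of pieces $X_1,\dots,X_t$ with $p\in X_1$ and $q\in X_t$ in which consecutive pieces intersect. If $Z_e$ meets a cluster of $N_{r-1}(O)$, then both ends of $e$ lie in $\mathcal A$. Hence a walk through $O$ in $K$ gives a chain with $t\le4r+1\le5r$.

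Take a shortest chain. Its nonconsecutive pieces are disjoint, no piece is contained in the next, and $p$ lies only in $X_1$. Put $z_0=p$ and $z_t=q$. We choose $z_i\in X_i\cap X_{i+1}$ for $0<i<t$, and bound $d(z_{i-1},z_i)$ for $1\le i\le t$, as follows.

Suppose a cluster $Q$ supports both $X_i$ and $X_{i+1}$. Then $X_i=Y_e$ for an edge $e=PQ$, and $P$ does not support $X_{i+1}$. Let $z_i$ be the point of $\{x_e,y_e\}$ in $Q$. Since $z_{i-1}\notin X_{i+1}\supseteq Q$, property (Z3) gives $d(z_{i-1},z_i)\le\operatorname{diam}(P)+2$. We charge this step to $P$.

Otherwise, choose $z_i$ arbitrarily if $i<t$. By (Z2), $d(z_{i-1},z_i)$ is at most 2 plus the total diameter of the clusters supporting $X_i$. We charge the step to these clusters.

A cluster is charged only at the last piece that it supports. So the family $\mathcal T\subseteq\mathcal A$ of charged clusters satisfies $|\mathcal T|\le10r$, and by (1),
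$$w(\mathcal A)<d(p,q)\le w(\mathcal T)+10r.$$
Thus $w(\mathcal A\setminus\mathcal T)<10r$, and so $|\mathcal A\setminus\mathcal T|\le s+10\rho r$. ■

For $\mathcal A\subseteq\mathcal C$, an edge *leaves* $\mathcal A$ if it has exactly one end in $\mathcal A$. Let $\partial\mathcal A$ consist of both ends of all edges of $K$ leaving $\mathcal A$. Let $\partial_0\mathcal A$ consist of the clusters that meet $Z_e$ for some edge $e$ of $H$ leaving $\mathcal A$. Such a cluster is adjacent in $K$ to the end of $e$ on the other side, so $\partial_0\mathcal A\subseteq\partial\mathcal A$.

**Lemma 3** *Given $q\ge1$, and without knowing $\mathcal C$, we can list in time $n^{O(q)}$ a family $\mathcal F_q$ that contains $V(\mathcal A)$ for every nonempty $\mathcal A\subseteq\mathcal C$ with $|\partial_0\mathcal A|\le q$.*

**Proof.** Put $V$ in the list. Now let $\mathcal A\ne\mathcal C$ and $U=V(\mathcal A)$. For each cluster that is the small end of an edge of $H$ leaving $\mathcal A$, choose one such edge. Let $Z$ be the union of the zones of the chosen edges. It is a nonempty union of at most $q$ balls, and $Z\subseteq V(\partial_0\mathcal A)$. By (Z1), it contains both ends of every edge of $G$ between $U$ and $V\setminus U$.

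A decision tree for $\partial_0\mathcal A$, with each leaf marked as inside or outside $\mathcal A$, determines $U\cap Z$. For $x\notin Z$, follow a shortest path in $G$ from $x$ to $Z$. Every edge of this path has an end outside $Z$. Hence $x\in U$ if and only if the last point of the path is in $U$.

Thus $U$ is determined by at most $2q$ balls and $O(q)$ bits. We enumerate all such descriptions. ■

### 3.2 The Recursive Decomposition

Put
$$c=21\rho,\qquad r_0=s+1,\qquad \gamma=\lceil10c(2+\ln(12c))\rceil .$$
By Lemma 2, $|N_r(O)|\le cr$ for all integers $r\ge r_0$. The randomness in the next proof is used only to show that a partition exists.

**Lemma 4** *For every nonempty $\mathcal T\subseteq\mathcal C$, there is a partition of $\mathcal C$ into parts such that:*

1. *each part has at most $5cr_0$ clusters or contains at most half of $\mathcal T$;*
2. *the family $\Gamma$ of ends of edges of $K$ between different parts has size at most $\gamma$.*

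**Proof.** Let $r$ be the least number of the form $2^ir_0$, $i\ge0$, for which some $N_{4r}(O)$ contains more than half of $\mathcal T$. Since $|N_{5r}(O)|\le5cr$, there is $t\in\{4r,\dots,5r-1\}$ such that at most $10c$ clusters are at distance $t$ or $t+1$ from $O$. Put $\mathcal N=N_t(O)$. If $\mathcal C\setminus\mathcal N$ is nonempty, make it one part. It contains less than half of $\mathcal T$. If $r=r_0$, make $\mathcal N$ another part, and we are done.

Otherwise $r$ is even, and every ball of radius $2r$ in $K$ contains at most half of $\mathcal T$. Choose a maximal set of *centers* in $\mathcal N$ at pairwise distances greater than $r$ in $K$. The balls of radius $r/2$ around them are disjoint and lie in $N_{6r}(O)$. Each has more than $r/2$ clusters, since it is a proper subset of the connected graph $K$. So there are at most $12c$ centers.

Following [3], order the centers uniformly at random, and independently choose $R$ uniformly from $\{r,\dots,2r-1\}$. Assign each cluster of $\mathcal N$ to the first center within distance $R$. The resulting parts satisfy Property 1.

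Fix $C\in\mathcal N$ and consider the first center within distance $R+1$ of $C$. If its distance is at most $R-1$, then $C$ and all its neighbors in $\mathcal N$ are assigned to it. Otherwise its distance is $R$ or $R+1$. For the $j$th nearest center to play this second role, $R$ must take one of two values, and that center must precede the $j-1$ nearer ones. This has probability at most $2/(rj)$.

The expected number of clusters of $\mathcal N$ with a neighbor in another part of $\mathcal N$ is therefore at most
$$5cr\cdot\frac2r\,(1+\ln(12c)).$$
Adding $10c$ for the edges leaving $\mathcal N$ shows that some outcome satisfies Property 2. ■

Let $m_0=\max(3\gamma,\lceil5cr_0\rceil)$. Call a nonempty $\mathcal A\subseteq\mathcal C$ *basic* if $H[\mathcal A]$ is connected, $|\mathcal A|\le m_0$ and $|\partial_0\mathcal A|\le4\gamma$.

**Lemma 5** *If $\mathcal F\supseteq\mathcal F_{4\gamma}$ resolves every basic family, then it resolves $\mathcal C$.*

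**Proof.** First, $\mathcal F$ resolves every nonempty $\mathcal A$ with $|\mathcal A|\le m_0$ and $|\partial_0\mathcal A|\le4\gamma$. Indeed, any union $\mathcal A'$ of components of $H[\mathcal A]$ has $\partial_0\mathcal A'\subseteq\partial_0\mathcal A$. So the components are basic, and we can split them off one at a time.

We now show by induction on $|\mathcal A|$ that $\mathcal F$ resolves every nonempty $\mathcal A$ with $|\partial\mathcal A|\le3\gamma$. This includes $\mathcal C$. We may assume $|\mathcal A|>m_0$. Add clusters of $\mathcal A$ to $\partial\mathcal A$ to obtain a family $\mathcal T$ of size exactly $3\gamma$, and apply Lemma 4.

Consider the nonempty families $\mathcal A\cap\mathcal R$, where $\mathcal R$ is a part. Any union $\mathcal A'$ of them has $\partial\mathcal A'\subseteq\mathcal T\cup\Gamma$, so $|\partial\mathcal A'|\le4\gamma$ and $V(\mathcal A')\in\mathcal F$. It therefore suffices to resolve each $\mathcal A\cap\mathcal R$.

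If $|\mathcal R|\le5cr_0$, the first paragraph applies. Otherwise,
$$\partial(\mathcal A\cap\mathcal R)\subseteq(\mathcal T\cap\mathcal R)\cup\Gamma,$$
and the right side has size at most $5\gamma/2$. Also $\mathcal A\not\subseteq\mathcal R$, since otherwise the right side would contain all of $\mathcal T$. The induction hypothesis applies. ■

**Proof of Theorem 2.** A canonical optimum is $(\rho,0)$-irreducible, so $\gamma$ and $m_0$ are $O(\rho\log\rho)$. Let $\mathcal F$ consist of all intersections of a member of $\mathcal F_{4\gamma}$ with at most $m_0$ balls or complements of balls. It can be listed in time $n^{O(\rho\log\rho)}$. The decision tree of a basic family shows that $\mathcal F$ resolves that family. Lemma 5 and Proposition 1 complete the proof. ■

**Proof of Theorem 3.** Take a minimizer with the fewest clusters. For each family $\mathcal S$ of at least two of its clusters,
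$$\operatorname{diam}(V(\mathcal S))>\sum_{C\in\mathcal S}\operatorname{diam}(C)+(|\mathcal S|-1)\epsilon\ge\sum_{C\in\mathcal S}\left(\operatorname{diam}(C)+\frac\epsilon2\right).$$
So this partition is $(2/\epsilon,0)$-irreducible. Use the preceding family $\mathcal F$ with $2/\epsilon$ in place of $\rho$, and run Algorithm 1 with the new cluster costs and no restriction on singletons. The fees of an optimal MSD solution total at most $\epsilon k$, which gives the additive guarantee. ■

## 4 Unweighted MSD with Few Singletons

With $s$ singletons, a basic family may have $\Theta(s)$ clusters, and enumerating its decision trees would take time $n^{\Theta(s)}$. The following lemma avoids this. Throughout this section, $d$ is the metric of the unweighted graph $G$.

**Lemma 6** *Given a nonempty $U\subseteq V$ and a positive integer $m\le n$, we can list in time $2^{O(m\log m)}n^{O(1)}$ a family $\mathcal L(U)$ with the following property. It resolves every family $\mathcal A$ of at most $m$ clusters of an irreducible partition such that $V(\mathcal A)=U$ and $H[\mathcal A]$ is connected.*

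We include $U$ in $\mathcal L(U)$, and fix such a family with $|\mathcal A|\ge2$. All lists below are computed without knowing $\mathcal A$.

### 4.1 The Spine

Let $(u,v)$ be a diametral pair of $U$, and let $f(x)=d(u,x)$. Fix a path $P_1,\dots,P_t$ in $H[\mathcal A]$ with $u\in P_1$ and $v\in P_t$. We call it the *spine*, and call the other members of $\mathcal A$ *side clusters*. Put
$$D_i=\operatorname{diam}(P_i),\qquad a_i=\sum_{l<i}(D_l+1).$$
Following the spine gives $d(u,v)<a_{t+1}$. By (1), we also have $\sum_{C\in\mathcal A}(\operatorname{diam}(C)+1)<d(u,v)+m$. Therefore
$$\sum_{C\text{ side}}(\operatorname{diam}(C)+1)<m\qquad\text{and}\qquad d(u,v)>a_{t+1}-m.\tag{2}$$
In particular, the $a_i$ are integers between 0 and $2n$. For $x\in P_i$, we have $d(u,x)\le a_{i+1}$ and $d(x,v)\le a_{t+1}-a_i$. Hence
$$a_i-m\le f(x)\le a_{i+1}\qquad(x\in P_i).\tag{3}$$

From each side cluster, follow a path in $H[\mathcal A]$ until it first reaches a spine cluster $P_h$, and call $h$ its *host*. The host of $P_h$ is $h$. By (2), every point $x$ of a cluster with host $h$ is within $m$ of $P_h$. So
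$$a_h-2m\le f(x)\le a_{h+1}+m.\tag{4}$$

An *envelope* of $P_i$ is a set $X$ with $P_i\subseteq X\subseteq U$ and $\operatorname{diam}(X)\le D_i+2m$, all of whose points satisfy the inequalities in (3).

**Lemma 7** *In time $2^mn^{O(1)}$, we can compute a list containing an envelope of every $P_i$.*

**Proof.** Start with $X=\{x\in U:a_i-m\le f(x)\le a_{i+1}\}$. By (3), a cluster $P_l$ with $l<i$ can meet $X$ only if $a_{l+1}\ge a_i-m$. Let $\alpha$ be the least $l<i$ satisfying this inequality. For $\alpha<l<i$, every point of $P_l$ is within $a_i-a_l\le m$ of $P_i$.

Likewise, $P_l$ with $l>i$ can meet $X$ only if $a_l\le a_{i+1}+m$. Let $\beta$ be the greatest $l>i$ satisfying this inequality. For $i<l<\beta$, every point of $P_l$ is within $a_{l+1}-a_{i+1}\le m$ of $P_i$.

By Lemma 1, we can remove $P_\alpha$ and $P_\beta$, when they exist, by intersecting $X$ with two balls containing $P_i$. After this, every point of $X$ at distance greater than $m$ from $P_i$ belongs to a side cluster.

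While $\operatorname{diam}(X)>D_i+2m$, take a diametral pair of $X$. One of its points, say $x$, is at distance greater than $m$ from $P_i$. Delete $B(x,m)$ from $X$. This removes the whole side cluster of $x$ and no point of $P_i$. After at most $m$ rounds, $X$ is an envelope.

To build the list, enumerate $a_i$, $D_i$, the two balls, and the at most $m$ binary choices. ■

### 4.2 Cutting between Large Clusters

For $i<j$, put $E(i,j)=m+a_j-a_{i+1}$. Call the pair $(i,j)$ *good* if $\min(D_i,D_j)\ge6E(i,j)$.

**Lemma 8** *In time $4^mn^{O(1)}$, we can compute a list of subsets of $U$ that contains, for each good pair $(i,j)$, a set $W$ with the following properties, where $E=E(i,j)$ and $\tau=a_{i+1}$:*

1. *$W$ splits no cluster of $\mathcal A$;*
2. *$W$ contains $P_1,\dots,P_i$ and misses $P_j,\dots,P_t$;*
3. *$W$ contains every $x\in U$ with $f(x)<\tau-3E$, and no $x$ with $f(x)>\tau+3E$.*

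**Proof.** Let $X_i$ and $X_j$ be envelopes of $P_i$ and $P_j$ from Lemma 7. Define
$$g(x)=\max\{d(x,X_i),d(x,X_j)\}.$$
Call the side clusters and the clusters $P_l$ with $i<l<j$ *light*. Their total diameter is less than $E$, and $g$ varies on a cluster by at most its diameter. So for some $\theta\in[E,2E]$, the set $J=\{x\in U:g(x)\le\theta\}$ splits no light cluster. Rounding down, we may take $\theta$ to be an integer.

Let $Q=\{x\in U:|f(x)-\tau|\le3E\}$. Since $m\le E$ and $a_j\ge\tau$, the bounds on $f$ over the two envelopes give $J\subseteq Q$.

We first separate the clusters inside $J$. A point of $J$ is within $D_i+4E$ of every point of $P_i$, within $D_j+4E$ of every point of $P_j$, and within $D_i+6E$ of every point of $J$. All three bounds are at most $D_i+D_j$. Let $\mathcal S$ consist of $P_i$, $P_j$ and the light clusters contained in $J$. By (1), a diametral pair of $V(\mathcal S)$ is at distance greater than $D_i+D_j$. It therefore has one point in $P_i$ and one in $P_j$. Lemma 1 gives a ball $B$ that contains $P_i$, misses $P_j$ and splits no member of $\mathcal S$.

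Put a point $x\in U$ in $W$ exactly when one of the following holds:

- $x\in J$ and $x\in B$;
- $x\in Q\setminus J$ and $d(x,X_i)\le E$;
- $x\notin Q$ and $f(x)<\tau$.

Property 3 is immediate. For the other two, consider a cluster $C$ with host $h$.

If $h<i$, then (4) and $D_i\ge6E$ give $f<\tau-3E$ on $C$, so $C\subseteq W$. If $h>j$, then similarly $f>\tau+3E$ on $C$, so $C$ misses $W$. If $i<h<j$, every point of $C$ is within $E$ of both $P_i$ and $P_j$. Then $C$ is a light cluster contained in $J$, and it is not split.

Suppose $h=i$. A point $x\in C\setminus J$ has $d(x,X_i)\le m\le E$ and $f(x)\le\tau+m$, so $x\in W$. Since $P_i\subseteq B$, it follows that $P_i\subseteq W$. A side cluster with host $i$ is either contained in $J$, where it is not split, or disjoint from $J$ and hence contained in $W$.

Finally, suppose $h=j$. A point $x\in C\setminus J$ has $d(x,X_j)\le m\le\theta$, and thus $d(x,X_i)>\theta\ge E$. It also has $f(x)\ge\tau-2m$, so $x\notin W$. Since $B$ misses $P_j$, so does $W$. As before, no side cluster with host $j$ is split.

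To build the list, enumerate $X_i$, $X_j$, $E$, $\tau$, $\theta$ and $B$. ■

The next lemma shows that where there is no good pair, there is at most one large cluster.

**Lemma 9** *Let $I$ be an interval of spine indices containing no good pair. Then $D_l<6m^7$ for all but at most one $l\in I$.*

**Proof.** Suppose $i<j$ are in $I$, and $D_l\le\min(D_i,D_j)$ for all $i<l<j$. We claim that $E(i,j)\le m(j-i)^6$. This holds with equality if $j=i+1$.

Otherwise, choose $l$ strictly between $i$ and $j$ with $D_l$ largest. Neither $(i,l)$ nor $(l,j)$ is good, so $D_l<6\min(E(i,l),E(l,j))$. With $x=l-i$ and $y=j-l$, induction on $j-i$ gives
$$E(i,j)\le E(i,l)+E(l,j)+D_l\le m\left(x^6+y^6+6\min(x,y)^6\right)\le m(x+y)^6 .$$

Now let $l^*$ maximize $D_l$ over $I$, and take any other $l\in I$. Move from $l$ towards $l^*$ until the first $l'\ne l$ with $D_{l'}\ge D_l$. The claim applies to the pair formed by $l$ and $l'$. This pair is not good, so $D_l<6m|l-l'|^6\le6m^7$. ■

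**Proof of Lemma 6.** Call a good pair $(i,j)$ *minimal* if the interval $[i,j]$ contains no other good pair. Two good pairs $(i,j)$ and $(i',j')$ cannot satisfy $i<i'<j<j'$, since this would give
$$D_{i'}<E(i,j)\le D_j/6\qquad\text{and}\qquad D_j<E(i',j')\le D_{i'}/6 .$$
So the minimal pairs can be numbered $(i_1,j_1),\dots,(i_q,j_q)$ with $j_p\le i_{p+1}$. Possibly $q=0$.

Let $W_p$, $E_p$ and $\tau_p$ be given by Lemma 8 for the $p$th pair. We have
$$\tau_{p+1}-\tau_p>\max(D_{j_p},D_{i_{p+1}})\ge3E_p+3E_{p+1}.$$
Property 3 therefore gives $W_p\subseteq W_{p+1}$. Put $W_0=\emptyset$, $W_{q+1}=U$, $i_0=0$ and $j_{q+1}=t+1$.

Each set $W_{p+1}\setminus W_p$ is the union of a family $\mathcal A_p\subseteq\mathcal A$. By Property 2, its spine clusters have indices strictly between $i_p$ and $j_{p+1}$. This range contains no minimal pair, and hence no good pair. By Lemma 9 and (2), all but one of the clusters of $\mathcal A_p$ have total diameter less than $L=6m^8$. The same is true of every subfamily of $\mathcal A_p$.

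We can now construct $\mathcal L(U)$. Start with the list of Lemma 8, add $\emptyset$ and $U$, and take all differences of two of these sets. Then perform $m$ rounds of the following operation. For every set $X$ with $|X|\ge2$ listed so far, take a diametral pair $(x,y)$. For each integer $r\in[0,d(x,y))$ with $r\le L$ or $r\ge d(x,y)-L$, add $X\cap B(x,r)$ and $X\setminus B(x,r)$.

Each round multiplies the size of the list by $O(L)$, so the total time is $2^{O(m\log m)}n^{O(1)}$. Distances are integers, so the radius in Lemma 1 can be rounded down. By the second part of that lemma, the list resolves every $\mathcal A_p$. It also contains every $W_p$, and therefore resolves $\mathcal A$. ■

**Proof of Theorem 1.** A canonical optimum is $(1,s)$-irreducible, so $\gamma=O(1)$ and $m_0=O(s+1)$. Put $m=\min(m_0,n)$. Let $\mathcal F$ be the union of $\mathcal F_{4\gamma}$ and the lists $\mathcal L(U)$ for all nonempty $U\in\mathcal F_{4\gamma}$. By Lemmas 3 and 6, it can be listed in time $2^{O(s\log s)}n^{O(1)}$ and resolves every basic family. Lemma 5 and Proposition 1 complete the proof. ■

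**Remark 1** The families above resolve *every* partition that is irreducible with the given parameters. So Theorems 1–3 remain true under any condition on clusters that can be tested in polynomial time and is preserved by merging. We simply test the condition in Step 2 of Algorithm 1. For example, unweighted MSD is solvable in polynomial time if every cluster must have at least $\ell\ge2$ points, or if the points are red and blue and every cluster must have equally many of each.

## 5 Lower Bounds

We use a Vertex Cover reduction in the style of [5]. The first bound is essentially the known bound in terms of $k$ (see [1]), and is included for completeness.

**Proof of Theorem 4.** Let $G_0$ be a graph on $N\ge2$ vertices, and let $h<N$. Under ETH, we cannot decide in time $2^{o(N)}$ whether $G_0$ has a vertex cover of size at most $h$ [10]. In both reductions, $k=h+1$.

For the first bound, add a universal vertex to the complement of $G_0$, and let $s=h$. A solution of cost at most 1 consists of one clique and at most $h$ singletons. It exists if and only if the required vertex cover exists.

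For the second bound, replace each vertex of $G_0$ by two *twins* at distance 1. Points coming from different vertices are at distance $2N$ if these vertices are adjacent, and at distance $N$ otherwise. This is a metric with $n=2N$ and $N\le\rho\le2N$.

Given a vertex cover of size at most $h$, make each of its twin pairs a cluster, and put all other points in one cluster. This solution has no singletons and costs at most $h+N<2N$. Conversely, consider a solution without singletons of cost less than $2N$. Every cluster other than one of largest diameter has diameter less than $N$, and so is a twin pair. The remaining cluster contains no two points at distance $2N$. Hence these at most $h$ twin pairs give a vertex cover.

Either improved running time would now solve Vertex Cover in time $2^{o(N)}$. ■

## 6 Concluding Remarks

On unweighted graphs, MSD is solvable in polynomial time without singletons, and each additional singleton affects only a factor independent of $n$. We have not optimized the degree of the polynomial in Theorem 1, and it is very large. When the parameter is $k$, Section 3 is not needed, since Lemma 6 applies directly with $U=V$ and $m=k$. An algorithm of small degree for $s=0$ would be of interest.

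Two gaps remain. We do not know whether the dependence on $s$ can be reduced to $2^{O(s)}$, which would match Theorem 4. Also, Theorem 4 does not exclude a running time such as $2^{\mathrm{poly}(\rho)}n^{O(\log\rho)}$ for general metrics without singletons.

## References

[1] S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav. Improved fixed-parameter bounds for Min-Sum-Radii and Diameters $k$-clustering and their fair variants. arXiv:2501.17708, 2025.

[2] B. Behsaz and M. R. Salavatipour. On minimum sum of radii and diameters clustering. *Algorithmica*, 73(1):143–165, 2015.

[3] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2004.

[4] R. Campbell, M. Distel, J. P. Gollin, D. J. Harvey, K. Hendrey, R. Hickingbotham, B. Mohar, and D. R. Wood. Graphs of linear growth have bounded treewidth. arXiv:2210.13720, 2022.

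[5] S. Doddi, M. V. Marathe, S. S. Ravi, D. S. Taylor, and P. Widmayer. Approximation algorithms for clustering to minimize the sum of diameters. *Nordic Journal of Computing*, 7(3):185–203, 2000.

[6] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan. On metric clustering to minimize the sum of radii. *Algorithmica*, 57(3):484–498, 2010.

[7] F. Grandoni, A. Gupta, and J. Yadav. FPT approximation schemes for Min-Sum Radii and Min-Sum Diameters clustering. arXiv:2605.10895, 2026.

[8] F. Grandoni, A. Gupta, and J. Yadav. A PTAS for the Minimum Sum of Radii problem. arXiv:2612.20647, 2026.

[9] P. Heggernes and D. Lokshtanov. Optimal broadcast domination in polynomial time. *Discrete Mathematics*, 306(24):3267–3280, 2006.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
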